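# Eliminating Variables in Epistemic Model Checking: An Exact Criterion for Each Nesting Pattern

Claude

*Autonomous unpublished manuscript*

## Abstract

An epistemic model checking problem can be made smaller by discarding variables that conditional independence shows to be irrelevant to the formula. Van der Meyden gave a sufficient condition for this. His algorithm inspects a dependency graph and the *nesting pattern* of the formula, which records the sequences of knowledge operators lying above each variable. This paper gives a condition that is necessary and sufficient for a set of variables to preserve all formulas with a given pattern, in all models with a given dependency graph and arbitrary finite domains. Vertices of the graph may be marked deterministic, and formulas may use common knowledge. The condition can be tested in time proportional to the product of the sizes of the graph and the formula. On one family of examples it keeps four variables where the earlier theorem must keep an unbounded number. If the pattern is replaced by one particular formula, the question becomes undecidable, already for two agents, nesting depth two and a fixed graph.

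## 1 Introduction

Epistemic model checking determines what the agents of a system know, about the system and about each other, from the variables that they observe. Its cost depends heavily on the number of variables involved. Van der Meyden [1] showed that many of them can be eliminated in advance. His main theorem says that a formula $\phi$ keeps its truth value when the model is projected onto any set containing a set $\kappa(\phi)$ of relevant variables, which can be found by d-separation in a dependency graph.

That theorem gives only a sufficient condition. The choice made in [1] at each knowledge operator is minimal for that step, but this does not show that the resulting variables are needed. The algorithm also ignores the fact that most vertices in the graph of a program are functions of their parents.

We determine exactly which sets of variables suffice, given the graph, its deterministic vertices, the agents' observations and the nesting pattern of the formula. For each agent $i$ we define a set of vertices $R_i(\phi)$. The main result, Theorem 2, is as follows.

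> Let $X$ contain the variables of $\phi$. Projection onto $X$ preserves all formulas whose pattern is contained in that of $\phi$, in all finite models on the graph, if and only if, for every agent $i$, the variables in $X$ that $i$ observes determine $R_i(\phi)$ through the deterministic vertices.

When the condition fails, we construct a model in which one of these formulas is true at every world before the projection and false at every world after it. So no correct method that uses only this information can eliminate more. The result covers common knowledge and fixpoints, and carries over to probabilistic belief.

The necessity proof uses variables with more than two values, and it chooses the formula within the pattern. Both freedoms are needed. Necessity can fail if all variables are boolean, and for an individual formula there is no decidable exact criterion. Sufficiency is unaffected by either point.

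The sufficiency proof adapts an idea of Milch and Koller [2] and combines it with the deterministic closure of Geiger, Verma and Pearl [4]. The principal new step is the converse for nested operators.

Section 2 fixes the definitions and recalls the theorem of [1]. Section 3 gives an example on which that theorem keeps too much. Section 4 states the criterion and proves it sufficient, and Section 5 proves it necessary. Section 6 gives consequences and algorithms. Section 7 treats individual formulas, and Section 8 discusses related work.

## 2 Background: Epistemic Logic

### 2.1 Epistemic Variable Structures

Fix finite sets of variables $V$ and agents. Each variable has an infinite supply of *atoms*, and $\mathit{var}(p)$ is the variable of the atom $p$. An *epistemic variable structure* $\mathcal M$ consists of:

- a finite domain $\Omega_v$ for each variable $v$;
- a nonempty set of assignments to $V$, called *worlds*;
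- a set $O_i\subseteq V$ of observable variables for each agent $i$;
- a subset of $\Omega_{\mathit{var}(p)}$ for each atom $p$, on which $p$ is true.

We identify a boolean variable with an atom saying that its value is 1. We write $u\sim_Z w$ when the worlds $u,w$ agree on $Z\subseteq V$.

Formulas are generated by
$$\phi ::= p \mid \neg\phi \mid \textstyle\bigwedge\Phi \mid K_i\phi,$$
where $\Phi$ is a countable set of formulas. A formula is *finite* if all its conjunctions are finite. The boolean connectives have their usual meaning, and $\mathcal M,w\models K_i\phi$ if $\phi$ holds at every world $u\sim_{O_i}w$. We abbreviate $\neg K_i\neg\phi$ to $\hat K_i\phi$, and $K_i\phi\lor K_i\neg\phi$ ("$i$ knows whether $\phi$") to $\mathit{Kw}_i\phi$.

Countable conjunctions let us treat several extensions at once. Common knowledge $C_\Gamma\phi$ is the conjunction of all $K_{i_1}\cdots K_{i_n}\phi$ with $n\geq1$ and $i_j\in\Gamma$. Since structures are finite, a least fixpoint of the $\mu$-calculus is the disjunction of its finite approximants. Distributed knowledge of a group $\Gamma$ is the knowledge of an extra agent observing $\bigcup_{i\in\Gamma}O_i$.

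A *trace* is a word consisting of zero or more agents followed by one variable. The *pattern* of a formula is the set of traces defined by
$$\begin{aligned}
\mathit{tr}(p)&=\{\mathit{var}(p)\}, & \mathit{tr}(\neg\phi)&=\mathit{tr}(\phi),\\
\mathit{tr}(\textstyle\bigwedge\Phi)&=\textstyle\bigcup_{\phi\in\Phi}\mathit{tr}(\phi), & \mathit{tr}(K_i\phi)&=\{i\tau\mid\tau\in\mathit{tr}(\phi)\}.
\end{aligned}$$
The last letters of these traces form the set $\mathit{vars}(\phi)$. A *chain formula* is obtained from an atom by applying operators of the forms $K_i$ and $\mathit{Kw}_i$. Its pattern consists of a single trace.

For $X\subseteq V$, the *marginal* $\mathcal M{\downarrow}X$ has worlds $w{\restriction}X$ and observable sets $O_i\cap X$. Suppose $\mathit{vars}(\phi)\subseteq X$. We say that $X$ *preserves* $\phi$ in $\mathcal M$ if, for all worlds $w$,
$$\mathcal M,w\models\phi\quad\text{iff}\quad\mathcal M{\downarrow}X,\,w{\restriction}X\models\phi .$$
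Let $\mathcal M^X$ be $\mathcal M$ with the same worlds but with each $O_i$ replaced by $O_i\cap X$. By induction on $\phi$, the right-hand side is equivalent to $\mathcal M^X,w\models\phi$. We use this form in proofs.

### 2.2 Structured Models

A *signature* $\Sigma=(G,D,O)$ consists of a directed acyclic graph $G=(V,E)$, a set $D\subseteq V$ of *deterministic* vertices, and the sets $O_i$. We write $\mathit{pa}(v)$ for the parents of $v$.

A *model* of $\Sigma$ chooses finite domains and an interpretation of the atoms. It also chooses a nonempty set $A_v(\alpha)\subseteq\Omega_v$ for each vertex $v$ and each assignment $\alpha$ to $\mathit{pa}(v)$. This set must be a singleton when $v\in D$. The worlds are the assignments $w$ with $w(v)\in A_v(w{\restriction}\mathit{pa}(v))$ for all $v$. An assignment that satisfies these constraints on a set closed under parents extends to a world, by choosing the remaining values in topological order.

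For $D=\emptyset$ these are the structured relational models of [1]. In the graph that [1] builds from a program, every vertex created by an assignment statement may be put in $D$. We call $X$ *safe* for $\phi$ if it preserves $\phi$ in every model of $\Sigma$.

Say that $Y$ *determines* $U$ in $\mathcal M$ if $u\sim_Y w$ implies $u\sim_U w$. Let $\mathit{cl}(Z)$ be the least superset of $Z$ that contains each $v\in D$ whose parents it contains. Then $Z$ determines $\mathit{cl}(Z)$ in every model. Call $Z$ *closed* if $\mathit{cl}(Z)=Z$. Allowing paths of length zero, we have
$$v\notin \mathit{cl}(Z)\quad\text{iff}\quad\text{some directed path from }V\setminus D\text{ to }v\text{ avoids }Z. \tag{1}$$
Indeed, a vertex of $D$ outside $\mathit{cl}(Z)$ has a parent outside $\mathit{cl}(Z)$, so the path can be built backwards. Conversely, induction along such a path shows that none of its vertices is in $\mathit{cl}(Z)$.

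### 2.3 Relevance Functions

We write $\mathcal M\models S\perp Z\mid U$ if, for all worlds $u\sim_U w$, there is a world $w'$ with $w'\sim_{S\cup U}u$ and $w'\sim_{Z\cup U}w$. The three sets need not be disjoint.

A *relevance function* [1] for a finite formula over boolean variables satisfies
$$\kappa(p)=\{p\},\qquad \kappa(\neg\psi)=\kappa(\psi),\qquad \kappa(\psi\land\chi)=\kappa(\psi)\cup\kappa(\chi),\qquad \kappa(K_i\psi)=\kappa(\psi)\cup U_i .$$
Here $U_i$ is any set with $\kappa(\psi)\cap O_i\subseteq U_i\subseteq O_i$ and $\mathcal M\models\kappa(\psi)\perp O_i\mid U_i$. Theorem 2 of [1] states that every $X\supseteq\kappa(\phi)$ preserves $\phi$ in $\mathcal M$.

## 3 Example: A Derived Observation

Consider the following boolean variables.

- The roots $y_1,y_2$ are unconstrained, and $h=y_1\oplus y_2$ is their deterministic child.
- The child $p$ of $h$ is 1 if $h=1$, and is arbitrary otherwise.
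- The children $z_1,\dots,z_n$ of $y_1$ are 0 if $y_1=0$, and are arbitrary otherwise.

Let $O_b=\{y_1,y_2\}$, $O_a=\{h,z_1,\dots,z_n\}$ and $\phi=K_aK_bp$.

Every relevance function for $\phi$ keeps at least $n+2$ variables, even if it is chosen with full knowledge of the model. Suppose first that $y_1\notin U_b$. Take a world with $(y_1,y_2,p)=(0,0,0)$ and a world with $(y_1,y_2)=(1,0)$. They agree on $U_b$, so independence would give a world with $h=1$ and $p=0$. Hence $y_1\in\kappa(K_bp)$.

Now suppose that $z_j\notin U_a$. Take a world with $(y_1,y_2)=(0,0)$, and a world with $(y_1,y_2)=(1,1)$ in which $z_j$ is the only nonzero $z$-variable. They agree on $U_a$, so independence would give a world with $y_1=0$ and $z_j=1$. Hence $\kappa(\phi)$ contains $p$, $y_1$ and all the $z_j$.

However, $b$ uses $y_1,y_2$ only to compute $h$. What $b$ knows about $p$ is therefore a function of $h$, although $b$ does not observe $h$. We shall see that $\{p,h,y_1,y_2\}$ is safe for $\phi$, for every $n$.

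## 4 Conditional Independence and Nesting Patterns

### 4.1 Support Functions

The example suggests separating the variables that must be kept from the variables on which the truth of a subformula depends. Say that $\lambda$ is a *support function* for $\phi$, $\mathcal M$ and $X$ if it maps the subformulas of $\phi$ to subsets of $V$ and satisfies:

1. $\mathit{var}(p)\in\lambda(p)$;
2. $\lambda(\psi)\subseteq\lambda(\neg\psi)$, and $\lambda(\psi)\subseteq\lambda(\bigwedge\Phi)$ for $\psi\in\Phi$;
3. for $U=\lambda(K_i\psi)$, the set $O_i\cap X$ determines $U$ in $\mathcal M$, and $\mathcal M\models\lambda(\psi)\perp O_i\mid U$.

In condition 3, the set $U$ need not contain $\lambda(\psi)$, and it need not be contained in $O_i$ or in $X$.

**Theorem 1.** *If $\mathit{vars}(\phi)\subseteq X$ and there is a support function for $\phi$, $\mathcal M$ and $X$, then $X$ preserves $\phi$ in $\mathcal M$.*

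*Proof.* We show by induction that each subformula $\psi$ holds at the same worlds of $\mathcal M$ and $\mathcal M^X$, and that its truth value is invariant under $\sim_{\lambda(\psi)}$. Atoms and boolean connectives are immediate.

Consider $K_i\psi$, and let $U=\lambda(K_i\psi)$. Say that $[Y]\psi$ holds at $w$ if $\psi$ holds at all $u\sim_Yw$. Since $O_i\cap X$ determines $U$, we have
$$[U]\psi\ \Rightarrow\ [O_i\cap X]\psi\ \Rightarrow\ [O_i]\psi .$$
Suppose that $[O_i]\psi$ holds at $w$, and let $u\sim_Uw$. Independence gives a world $w'$ with $w'\sim_{O_i}w$ and $w'\sim_{\lambda(\psi)}u$. Then $\psi$ holds at $w'$, and hence at $u$. So the three conditions are equivalent. The second and third express $K_i\psi$ in $\mathcal M^X$ and $\mathcal M$, and the first is invariant under $\sim_U$. ∎

This contains the theorem of [1]. Given $\kappa$ and $X\supseteq\kappa(\phi)$, define $\lambda$ by the same clauses, except that $\lambda(K_i\psi)=U_i$. Then $\lambda(\psi)\subseteq\kappa(\psi)$ throughout and $U_i\subseteq O_i\cap X$, so $\lambda$ is a support function.

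### 4.2 Requisite Vertices

A *walk* is a sequence $u_0,\dots,u_m$ of vertices in which consecutive vertices are joined by an edge in either direction. Vertices may repeat. An interior position $l$ is a *collider* if $u_{l-1}\to u_l\leftarrow u_{l+1}$. The walk is *$Z$-open* if $u_0\notin Z$ and, for every interior position $l$, we have $u_l\in Z$ exactly when $l$ is a collider. Define
$$\mathit{req}_Z(S)=(S\cap Z)\ \cup\ \{v\in Z\mid\text{some $Z$-open walk leads from $S$ to $v$}\}.$$
This is Shachter's set of requisite observations [3], computed without regard to $D$. It distributes over unions in $S$.

The next result is a form of the soundness of d-separation. We include a proof because we reuse one of its steps.

**Proposition 1.** *For all $S,Z\subseteq V$, every model of $\Sigma$ satisfies $S\perp Z\mid\mathit{req}_Z(S)$.*

*Proof.* Let $U=\mathit{req}_Z(S)$, and let $N$ consist of $S\cup Z$ and its ancestors. Let $B$ be the set of vertices of $N\setminus Z$ reached by a $Z$-open walk from $S$ that has length zero or ends with a step from a child to a parent. Such a walk stays open when continued along any one edge. Note that $S\setminus Z\subseteq B$.

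Every $t\in N\setminus Z$ reached by an open walk from $S$ lies in $B$. If $t$ has a descendant in $Z$, continue the walk down a directed path to its first vertex in $Z$, and return along the same path. Otherwise, there is a directed path from $t$ to $S$ that avoids $Z$, and we use its reverse.

Write $F_v=\{v\}\cup\mathit{pa}(v)$. We claim that
$$v\in N\text{ and }F_v\cap B\neq\emptyset\quad\text{imply}\quad F_v\subseteq B\cup U. \tag{2}$$
If $v\notin Z$, then $v\in B$ by the previous paragraph, and one more step shows that each parent of $v$ is in $B\cup U$. If $v\in Z$, then some parent of $v$ is in $B$. Stepping down from it shows that $v\in U$. Stepping back up, with $v$ as a collider, shows that every parent of $v$ is in $B\cup U$.

Given worlds $u\sim_Uw$, let $w'$ equal $u$ on $B$ and $w$ on $N\setminus B$. By (2), on each $F_v$ with $v\in N$ it agrees entirely with $u$ or entirely with $w$. So it extends to a world. This world agrees with $w$ on $Z$, and with $u$ on $B\cup U\supseteq S$. ∎

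### 4.3 The Criterion

Put $Z_i=\mathit{cl}(O_i)$. In every model of $\Sigma$, the relations $\sim_{O_i}$ and $\sim_{Z_i}$ coincide. Associate a set of vertices with each trace by
$$\sigma(v)=\{v\},\qquad\sigma(i\tau)=\mathit{req}_{Z_i}(\sigma(\tau)),$$
and define
$$R_i(\phi)=\bigcup\{\sigma(i\tau)\mid i\tau\text{ is a suffix of a trace of }\phi\}.$$

**Theorem 2.** *Let $\Sigma$ be a signature, $\phi$ a formula, and $\mathit{vars}(\phi)\subseteq X\subseteq V$. With models ranging over arbitrary finite domains, the following are equivalent.*

- *(a) $R_i(\phi)\subseteq\mathit{cl}(O_i\cap X)$ for every agent $i$.*
- *(b) $X$ is safe for every formula $\psi$ with $\mathit{tr}(\psi)\subseteq\mathit{tr}(\phi)$.*
- *(c) $X$ is safe for every chain formula whose trace belongs to $\mathit{tr}(\phi)$.*

*If (a) fails, there are a model $\mathcal M$ of $\Sigma$ and a chain formula as in (c) that is true at all worlds of $\mathcal M$ and false at all worlds of $\mathcal M{\downarrow}X$.*

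*Proof of (a) ⇒ (b) ⇒ (c).* Assume (a), and let $\mathit{tr}(\psi)\subseteq\mathit{tr}(\phi)$. For each subformula $\chi$ of $\psi$, put
$$\lambda(\chi)=\bigcup_{\tau\in\mathit{tr}(\chi)}\sigma(\tau).$$
Conditions 1 and 2 for a support function hold. For a subformula $K_i\chi$, distributivity gives $\lambda(K_i\chi)=\mathit{req}_{Z_i}(\lambda(\chi))$. Each trace of $K_i\chi$ is a suffix of a trace of $\phi$, so this set lies in $R_i(\phi)$. By (a), it is determined by $O_i\cap X$. The independence in condition 3 follows from Proposition 1, since $O_i\subseteq Z_i$. Theorem 1 now gives (b), of which (c) is a special case. ∎

The final assertion of the theorem, which yields (c) ⇒ (a), is proved in Section 5.

In the example of Section 3 we have $Z_b=\{y_1,y_2,h\}$ and $\sigma(bp)=\sigma(abp)=\{h\}$. So $R_a(\phi)=R_b(\phi)=\{h\}$, and $\{p,h,y_1,y_2\}$ satisfies (a).

## 5 Necessity of the Criterion

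A failure of (a) gives a sequence of open walks, one for each of several nested operators. Each walk can be made to transmit information by a parity construction. The difficulty is that the walks may overlap, and that one agent may see bits intended for another. We arrange that each agent knows a certain bit exactly when the next bit in the sequence is 1, and we use one-time pads to prevent leaks between the levels.

### 5.1 Circuits

A *circuit* on $\Sigma$ is a finite sequence of *bits*, each located at a vertex. A bit is either an *input*, which must be located outside $D$, or a *gate*. A gate is a boolean function, possibly constant, of earlier bits located at the same vertex or at its parents.

A circuit defines a model of $\Sigma$, up to the interpretation of atoms. The domain $\Omega_v$ is the set of assignments to the bits at $v$, and $A_v(\alpha)$ consists of those that satisfy the gate equations. Worlds correspond bijectively to assignments to the inputs. An *extension* of a circuit is obtained by appending bits.

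Let $Y$ be closed and $v\notin Y$. By (1), some directed path from $V\setminus D$ to $v$ avoids $Y$. We may append a fresh input at its first vertex and copy it along the path. We call the resulting bit at $v$ a *secret hidden from $Y$*. Neither the input nor any of its copies is located in $Y$.

### 5.2 One Operator

The following construction lets a control bit $c$ decide whether an observer of $Z$ learns a bit $x$.

**Proposition 2.** *Let $Z$ be closed, $s\notin Z$ and $v\in\mathit{req}_Z(\{s\})$. Let $\mathcal C$ be a circuit with distinct bits $c,e$ at $v$. Then $\mathcal C$ has an extension whose new bits include a bit $x$ at $s$ and a gate $g$, such that:*

- *(i) The only new bit that reads bits of $\mathcal C$ is $g$, and of these it reads only $c$ and $e$. It has the form $e\oplus f$, where $f$ is determined by $c$ and the new inputs.*
- *(ii) On the worlds with $c=1$, the bit $x$ is a function of bits located in $Z$.*
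- *(iii) If $c=0$, flipping all new inputs flips $x$ and changes no bit located in $Z$.*
- *(iv) If two worlds both have $c=1$, and have opposite values of $e$ and of every new input, then they have opposite values of $x$ and agree on all new bits located in $Z$.*

*Proof.* Take a $Z$-open walk $s=u_0,\dots,u_m=v$, and let $q$ be the last position with $u_q\notin Z$. Adjacent positions cannot both be colliders. So either $q=m-1$, or $q=m-2$ and $m-1$ is a collider. This leaves two cases.

- **(A)** $u_q\to u_{q+1}$. Then $u_{q+1}$ is in $Z$, and is $v$ or a child of $v$.
- **(B)** $u_q\leftarrow u_{q+1}$. Then $u_{q+1}=v$.

Consider the truncated walk $u_0,\dots,u_q$. For each of its positions $l$ with $u_l\notin Z$, we place a bit $y_l$ at $u_l$. At most one edge of the truncated walk points into such a position. If none does, let $y_l$ be a fresh secret hidden from $Z$. If one does, from position $l'=l\pm1$, then $u_{l'}\notin Z$, and we let $y_l$ copy $y_{l'}$. At each collider $l<q$, place the gate $z_l=y_{l-1}\oplus y_{l+1}$.

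In case (A), also place at $u_{q+1}$ the gate
$$g=e\oplus(c\land y_q).$$
In case (B), no edge of the truncated walk points into position $q$, because $q$ is not a collider of the full walk. Here we modify the rule above. We call the fresh secret at that position $d$, and set
$$y_q=g=e\oplus(\neg c\land d).$$
The new bits can be ordered to form a circuit, since $G$ is acyclic. Put $x=y_0$. Property (i) holds by construction.

Adjacent positions outside $Z$ carry equal bits, so in every world
$$x=y_q\oplus\bigoplus_l z_l .$$
If $c=1$, then $y_q=g\oplus e$ in case (A), and $y_q=e$ in case (B). The bits $e$ and $z_l$ are located in $Z$, as is $g$ in case (A). This proves (ii).

The only new bits located in $Z$ are the $z_l$ and, in case (A), the gate $g$. In the situations of both (iii) and (iv), every $y_l$ flips. For $y_q$ in case (B), this is because it equals $e\oplus d$ when $c=0$ and $e$ when $c=1$. Hence $x$ flips and every $z_l$ is unchanged. In case (A), $g$ is also unchanged, because it equals $e$ when $c=0$ and $e\oplus y_q$ when $c=1$. ∎

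### 5.3 Nested Operators

We next show that any bit at a vertex of $\sigma(\tau)$ can be made into the truth value of a formula with trace $\tau$. Moreover, this can be done without revealing anything to a prescribed observer who cannot determine that vertex.

**Proposition 3.** *Let $\tau$ be a trace, $v\in\sigma(\tau)$, and $Y$ a closed set with $v\notin Y$. Let $\mathcal C$ be a circuit with a bit $c$ at $v$. There are an extension $\mathcal C'$ of $\mathcal C$, a chain formula $\theta$ with trace $\tau$, and an interpretation of its atom, such that:*

1. *$\theta$ holds at exactly those worlds of $\mathcal C'$ where $c=1$.*
2. *No bit of $\mathcal C'\setminus\mathcal C$ reads a bit of $\mathcal C$ other than $c$.*
3. *For every world $w$ of $\mathcal C'$ and every world $u$ of $\mathcal C$, some extension of $u$ to a world of $\mathcal C'$ agrees with $w$ on all bits of $\mathcal C'\setminus\mathcal C$ located in $Y$.*

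*Proof.* We use induction on $\tau$, for all $v,Y,\mathcal C,c$ simultaneously. If $\tau=v$, take $\mathcal C'=\mathcal C$, and let $\theta$ be an atom saying that $c=1$.

Let $\tau=i\rho$, and choose $s\in\sigma(\rho)$ with $v\in\mathit{req}_{Z_i}(\{s\})$. If $s\in Z_i$, then $s=v$. Apply the induction hypothesis to $\rho$ with the same $v,Y,\mathcal C,c$, obtaining $\mathcal C'$ and $\theta'$. Since $c$ is located in $Z_i$, the formula $\theta=K_i\theta'$ is equivalent to $\theta'$ in $\mathcal C'$, and we are done.

Suppose that $s\notin Z_i$. Append to $\mathcal C$ a secret $e$ at $v$ hidden from $Y$. Then apply Proposition 2 with $Z=Z_i$, obtaining a circuit $\mathcal C_1$ with a bit $x$ at $s$. Apply the induction hypothesis to the trace $\rho$, the vertex $s$, the closed set $Z_i$, the circuit $\mathcal C_1$ and the bit $x$. This gives $\mathcal C'$ and a formula $\theta'$ that holds exactly when $x=1$. Put $\theta=\mathit{Kw}_i\theta'$.

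For property 1, let $w$ be a world of $\mathcal C'$. If $c=1$ at $w$, then all worlds $u\sim_{Z_i}w$ have $c=1$, and by (ii) they have the same value of $x$. So $\theta$ holds at $w$. If $c=0$ at $w$, then (iii) gives a world of $\mathcal C_1$ that has the opposite value of $x$ and agrees with $w$ on the bits of $\mathcal C_1$ in $Z_i$. By property 3 of the induction hypothesis, it extends to a world $u\sim_{Z_i}w$ of $\mathcal C'$. So $\theta$ fails at $w$.

Property 2 follows from (i) and property 2 of the induction hypothesis.

For property 3, give the inputs of $\mathcal C$ their values in $u$, and give all inputs appended after $e$ their values in $w$. By (i), we can choose $e$ so that $g$ has its value in $w$. Then every bit added by Proposition 2, including $x$, has its value in $w$. By property 2 of the induction hypothesis, so does every bit of $\mathcal C'\setminus\mathcal C_1$. The only bits of $\mathcal C'\setminus\mathcal C$ that may differ from $w$ are those carrying the secret $e$, and none of these is located in $Y$. ∎

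*Completion of the proof of Theorem 2.* Suppose that (a) fails. Choose a shortest suffix $i\rho$ of a trace of $\phi$ such that $\sigma(i\rho)\not\subseteq\mathit{cl}(O_i\cap X)$. Put $Y=\mathit{cl}(O_i\cap X)$, and note that $Y\subseteq Z_i$. Choose $v\in\sigma(i\rho)\setminus Y$, and $s\in\sigma(\rho)$ with $v\in\mathit{req}_{Z_i}(\{s\})$.

Start with a circuit consisting of a secret $e$ at $v$ hidden from $Y$. If $s\in Z_i$, then $s=v$, and we put $x=e$. Otherwise, add the constant $c=1$ at $v$ and apply Proposition 2 with $Z=Z_i$. In both cases we obtain a circuit $\mathcal C_1$ and a bit $x$ at $s\notin Y$ such that:

- $x$ is a function of bits located in $Z_i$;
- flipping all inputs of $\mathcal C_1$ flips $x$ and changes no bit located in $Y$.

These are immediate in the first case, and follow from (ii) and (iv) in the second.

Apply Proposition 3 to $\rho,s,Y,\mathcal C_1,x$. We obtain a model $\mathcal M$ and a chain formula $\theta$ with trace $\rho$ that holds in $\mathcal M$ exactly when $x=1$. By the minimality of $i\rho$, condition (a) holds for $\theta$. The implication (a) ⇒ (b) therefore shows that $\theta$ holds in $\mathcal M^X$ exactly when $x=1$, too.

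By the first property of $\mathcal C_1$, the formula $\mathit{Kw}_i\theta$ is true at every world of $\mathcal M$. By the second, together with property 3 of Proposition 3, every world agrees on $Y\supseteq O_i\cap X$ with a world that has the opposite value of $x$. So $\mathit{Kw}_i\theta$ is false at every world of $\mathcal M^X$.

Finally, let $j_1\cdots j_r\,i\rho$ be a trace of $\phi$. Since the indistinguishability relations are reflexive, the chain formula $K_{j_1}\cdots K_{j_r}\mathit{Kw}_i\theta$ is still true throughout $\mathcal M$ and false throughout $\mathcal M^X$. ∎

### 5.4 Boolean Domains

The construction places several bits at one vertex, and this cannot always be avoided. Take the graph $v\leftarrow r\to y$ with $D=\{v,y\}$, $O_a=\{r,v\}$ and $O_b=\{y\}$. Let $X=\{v,y\}$. For the trace $abv$, condition (a) fails, since $\sigma(abv)=\{y\}$ and $\mathit{cl}(O_a\cap X)=\{v\}$.

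Suppose, however, that $r$ is boolean. If $v$ is constant, every formula about $v$ has the same constant value in $\mathcal M$ and $\mathcal M^X$. Otherwise $v$ determines $r$, and the two structures have the same indistinguishability relations. So $X$ preserves all formulas about $v$ in all boolean models.

## 6 Consequences and Algorithms

### 6.1 Optimality

**Corollary 1.** *Suppose that a rule chooses a set $X\supseteq\mathit{vars}(\phi)$ from $\Sigma$ and $\mathit{tr}(\phi)$ alone, and that its choice is safe for every finite formula $\phi$. Then its choice always satisfies (a). If $D=\emptyset$, the unique least set containing $\mathit{vars}(\phi)$ and satisfying (a) is*
$$X_0(\phi)=\bigcup\{\sigma(\tau)\mid\tau\text{ is a nonempty suffix of a trace of }\phi\}.$$

*Proof.* If the choice for $\phi$ violates (a), take the counterexample of Theorem 2. Conjoin to it one chain formula for each trace of $\phi$, using fresh atoms interpreted as always true. The result is a counterexample with exactly the pattern of $\phi$. For the second claim, $\mathit{cl}$ is the identity when $D=\emptyset$. ∎

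The algorithm of [1] is such a rule. For $S=\kappa(\psi)$, it takes $U_i$ to be $S\cap O_i$ together with the first vertices of $O_i$ met on paths from $S\setminus O_i$ in the moral graph. This is the graph on $S\cup O_i$ and its ancestors in which each set $F_v$ is made a clique.

This choice equals $\mathit{req}_{O_i}(S)$. One inclusion follows from (2). For the other, an open walk from $S$ to $O_i$ stays among these vertices, and deleting its colliders gives a walk in the moral graph that meets $O_i$ only at its end.

By distributivity, the set computed in [1] is therefore the union of the sets $\sigma(\tau)$, taken with $D=\emptyset$, over all *subsequences* $\tau$ of traces of $\phi$ that retain the last letter. Corollary 1 shows that, for $D=\emptyset$, the *suffixes* are exactly what is needed.

### 6.2 Probabilistic Belief

In a *probabilistic model* of $\Sigma$, each $A_v(\alpha)$ carries a distribution of full support. This gives a Bayesian network, whose worlds are the assignments of positive probability. Marginals carry the marginal distribution.

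Following [2], add operators $\mathit{Bel}_i^{\geq r}(\psi\mid\chi)$. Such a formula says that, given the agent's observations, $\chi$ has positive probability and $\psi$ has probability at least $r$ conditional on $\chi$. Its pattern is that of $K_i(\psi\land\chi)$.

**Corollary 2.** *Theorem 2 also holds for probabilistic models with arbitrary finite domains, and the language extended with these operators.*

*Proof.* For sufficiency we add a case to the induction of Theorem 1, with $\lambda$ as in Section 4.3. Put $S=\lambda(\psi)\cup\lambda(\chi)$ and $U=\mathit{req}_{Z_i}(S)$, and take $N,B$ as in Proposition 1.

The distribution on $N$ is a product of factors on the sets $F_v$. By (2), it is a function of $B\cup U$ times a function of $N\setminus B$. So the distribution of $S$ given $Z_i$ depends only on $U$. Now $O_i$ and $Z_i$ induce the same partition of the worlds, and by (a) the partition induced by $O_i\cap X$ lies between this one and that of $U$. Conditioning on $O_i$, on $O_i\cap X$ or on $U$ thus gives the same distribution of $S$, as required.

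For necessity, make the inputs of the circuit independent and uniform. ∎

### 6.3 Computing the Sets

In this subsection, $\phi$ is written with finite conjunctions and the operators $K_i$ and $C_\Gamma$. An occurrence of $C_\Gamma$ contributes $|\Gamma|$ to the size $|\phi|$. All sets $X$ are required to contain $\mathit{vars}(\phi)$.

**Proposition 4.** *The sets $R_i(\phi)$ can be computed, and (a) tested, in time $O(|\phi|\cdot(|V|+|E|))$. An inclusion-minimal $X$ satisfying (a) can be found in polynomial time.*

*Proof.* Each closure takes linear time. Compute $\lambda$ bottom-up, using $\lambda(K_i\psi)=\mathit{req}_{Z_i}(\lambda(\psi))$. The set $\lambda(C_\Gamma\psi)$ is the least solution of
$$L=\bigcup_{i\in\Gamma}\mathit{req}_{Z_i}(\lambda(\psi)\cup L).$$
The set $R_i(\phi)$ is the union of the terms $\mathit{req}_{Z_i}(\cdot)$ that occur in these equations.

Each term is computed by a search over pairs consisting of a vertex and a direction of arrival, as in [3]. When $L$ grows, the searches are resumed from its new vertices, so each search expands each pair at most once. This gives the time bound. Since (a) is monotone in $X$ and holds for $X=V$, greedy deletion finds a minimal set. ∎

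With deterministic vertices, minimal sets need not be unique or have the same size.

**Proposition 5.** *A minimum-size $X$ satisfying (a) can be found in polynomial time if $D=\emptyset$ or if only one agent occurs in $\phi$. In general, deciding whether there is one of size at most $k$ is NP-complete, already for two agents and no nested operators.*

*Proof.* If $D=\emptyset$, take $X_0(\phi)$. By (1), condition (a) says that $O_i\cap X$ meets every directed path from $V\setminus D$ to $R_i(\phi)$. For one agent this is a minimum vertex cut problem, with cost 0 on $O_i\cap\mathit{vars}(\phi)$, cost 1 on the rest of $O_i$, and infinite cost elsewhere.

Membership in NP follows from Proposition 4. For hardness we use vertex cover in graphs $J$ of maximum degree three, which is NP-complete [9]. Colour $J$ properly with the four colours in $\{0,1\}^2$, and orient each edge towards the lexicographically larger colour. Call it a *$j$-edge* if $j\in\{1,2\}$ is the first coordinate in which the colours of its ends differ. The orientation is acyclic, and no vertex is both a head and a tail of $j$-edges.

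Form $G$ from the vertices of $J$ and a root $r$ by adding, for each edge $e=(u,v)$, new vertices $a_e,b_e,t_e$ and the path
$$r\to a_e\to u\to b_e\to v\to t_e .$$
Let $D=V\setminus\{r\}$. Agent $j$ observes the vertices of $J$, and also $a_e,b_e$ for each $e$ that is not a $j$-edge. Let $\phi$ be the conjunction of an atom on each $a_e$, an atom on each $b_e$, and, for each $j$-edge $e$, the operator $K_j$ applied to an atom on $t_e$.

Then $R_j(\phi)=\{t_e\mid e\text{ a $j$-edge}\}$. Consider a path from $r$ to $R_j(\phi)$ that avoids $O_j\cap\mathit{vars}(\phi)$. It contains exactly two vertices of $J$, and these are the ends of a $j$-edge. Every $j$-edge arises in this way. So (a) holds exactly when $X$ contains a vertex cover of $J$. The minimum size is the vertex cover number plus three times the number of edges. ∎

## 7 Individual Formulas

A set that violates (a) may still be safe for $\phi$ itself, for instance when $\phi$ is a tautology. The following result shows when this finer question is decidable, in terms of the number of agents and the *depth*, the maximal nesting of knowledge operators.

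**Theorem 3.** *With models ranging over arbitrary finite domains, it is decidable whether $X$ is safe for a finite formula that has depth at most one or mentions only one agent. There are a fixed signature, with two agents and eight vertices, and a fixed set $X$, for which safety is undecidable for finite formulas of depth two.*

*Proof.* A finite formula with one agent is effectively equivalent in S5 to one of depth at most one over the same atoms [10]. So let $\phi$ have depth at most one, and suppose that $\mathcal M$ and $\mathcal M^X$ disagree about $\phi$ at $w$.

For each subformula $K_i\psi$ that fails at $w$ in $\mathcal M$, choose a witnessing world, and do the same for $\mathcal M^X$. Together with $w$, this gives at most $2|\phi|+1$ worlds. Now shrink the domains in topological order. At $v$, keep the values occurring in the chosen worlds, and one element of $A_v(\alpha)$ for each assignment $\alpha$ over the shrunken domains of the parents.

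Restricting the sets $A_v(\alpha)$ gives a model of $\Sigma$ of computably bounded size. Its worlds are worlds of $\mathcal M$ and include the chosen ones. Each $K_i\psi$ therefore keeps both of its truth values at $w$, so this model is also a counterexample. A finite search decides safety.

For undecidability we use the periodic tiling problem. The input is a finite set $T$ with relations $H_1,H_2\subseteq T\times T$. The question is whether some finite torus can be labelled by $T$ so that horizontally consecutive labels are in $H_1$ and vertically consecutive labels are in $H_2$. This is undecidable [8].

Let $G$ have roots $x,y,z,r$ and deterministic vertices $m_{xy},m_{xz},m_{yz},r'$. The parents of each $m$-vertex are its two subscripts, and the parent of $r'$ is $r$. Put $O_a=\{x,y,r\}$, $O_b=\{z\}$ and $X=V\setminus\{r\}$. Use the following atoms, where $t\in T$:

- $P_t$ on $m_{xy}$;
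- $P^1_t$, $\mathit{Eq}_2$ and $\mathit{Nx}_2$ on $m_{yz}$;
- $P^2_t$, $\mathit{Eq}_1$ and $\mathit{Nx}_1$ on $m_{xz}$.

Each is in effect an arbitrary predicate of the two corresponding roots. Let $\delta$ say that exactly one $P_t$ holds and that, for $k=1,2$,
$$\mathit{Eq}_k\Rightarrow\bigwedge_t(P_t\Leftrightarrow P^k_t),\qquad \mathit{Nx}_k\Rightarrow\bigvee_{(t,t')\in H_k}(P_t\land P^k_{t'}).$$
Define
$$\chi=K_aK_b\,\delta\ \land\ \bigwedge_{k=1,2}\big(K_b\hat K_a\,\mathit{Nx}_k\ \land\ K_a\hat K_b\,\mathit{Eq}_k\big).$$
The component $\{r,r'\}$ is independent of the other vertices. So in both $\mathcal M$ and $\mathcal M^X$, the operator $K_a$ in $\chi$ quantifies over $z$, and $K_b$ quantifies over $x,y$. Thus, in both structures, $\chi$ says that $\delta$ always holds and that
$$\forall x\exists z\,\mathit{Nx}_1(x,z),\qquad\forall z\exists x\,\mathit{Eq}_1(x,z),\qquad\forall y\exists z\,\mathit{Nx}_2(y,z),\qquad\forall z\exists y\,\mathit{Eq}_2(y,z).$$

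Suppose that $\chi$ holds, and let $\ell(x,y)$ be the unique $t$ with $P_t(x,y)$. For each $x$, choose $z$ with $\mathit{Nx}_1(x,z)$, and then $f_1(x)$ with $\mathit{Eq}_1(f_1(x),z)$. For every $y$, applying $\delta$ at $(x,y,z)$ and $(f_1(x),y,z)$ gives
$$(\ell(x,y),\ \ell(f_1(x),y))\in H_1 .$$
Symmetrically, there is a function $f_2$ with $(\ell(x,y),\ell(x,f_2(y)))\in H_2$ for all $x,y$. As the domains are finite, $f_1$ and $f_2$ have cycles. The product of two such cycles is a tiled torus.

Conversely, a tiled torus can be repeated to give a tiling $\ell$ of some $\mathbb Z_n^2$. Let $x,y,z$ range over $\mathbb Z_n$, and let each $m$-vertex record its parents. Interpret $P_t,P^1_t,P^2_t$ as $\ell(x,y)=t$, $\ell(z,y)=t$ and $\ell(x,z)=t$. Interpret $\mathit{Eq}_1,\mathit{Nx}_1,\mathit{Eq}_2,\mathit{Nx}_2$ as $z=x$, $z=x+1$, $z=y$ and $z=y+1$. Then $\chi$ holds.

Now let $\phi=\chi\land K_aq$, where $q$ is an atom on $r'$. If there is no periodic tiling, then $\phi$ is false throughout $\mathcal M$ and $\mathcal M^X$ for every model, so $X$ is safe. If there is one, take a model of $\chi$ in which $r$ is a free bit, $r'=r$, and $q$ says $r'=1$. At a world with $r=1$, the formula $\phi$ is true in $\mathcal M$ and false in $\mathcal M^X$. So $X$ is safe exactly when there is no periodic tiling. ∎

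## 8 Related Work and Conclusion

The problem studied here, and the form of the induction in Theorem 1, come from van der Meyden [1]. Theorem 1 weakens the hypothesis of his theorem, and Theorem 2 supplies a converse at the level of graphs and patterns. We have not implemented the new criterion, and make no claim about its effect on his benchmarks.

Milch and Koller [2] evaluate nested probabilistic beliefs by adding to a Bayesian network an indicator vertex for each subformula. The parents of the indicator of a belief formula are only the observations relevant to it. The idea that supports need not accumulate is thus theirs, and for $D=\emptyset$ our sets $\sigma(\tau)$ are essentially the ones that their procedure produces. They prove correctness, but no converse for nested formulas. Their supports are also subsets of the agent's observations. In Section 3 this makes $y_1,y_2$ the support of the inner operator, and then every $z_j$ is relevant to the outer one. Allowing determined but unobserved vertices as supports avoids this, and Theorem 2 shows that nothing further can be gained from the graph and the pattern.

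Completeness of d-separation for a single independence statement is due to Geiger and Pearl [5], and to Geiger, Verma and Pearl [4] in the presence of deterministic vertices. The parity construction along one walk is a standard device for such results, and the search in Proposition 4 is Shachter's [3]. Van Merwijk, Carey and Everitt [6] also combine constructions along many active paths, to obtain a complete criterion for value of information in soluble influence diagrams. Milch and Koller [7] study which observations can be ignored in games. Those papers concern optimal or equilibrium decisions rather than the truth of nested formulas. The reduction in Theorem 3 uses the familiar reading of S5 modalities as quantifiers over coordinates, as in work on three-dimensional product logics [11].

Two questions are left open. One is to find the exact criterion, and its complexity, when all variables are boolean. The other is to find tractable exact criteria for restricted classes of individual formulas, such as $C_\Gamma p$ or formulas without negation, for which Theorem 2 gives only a sufficient condition.
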